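# Universality of traveling salesman games for cost sharing

Claude

*Autonomous unpublished manuscript*

**Abstract** Caprara and Letchford introduced integer minimization games as a common framework for cost sharing in combinatorial optimization. We show that one special case can simulate most of this framework. Any subadditive integer minimization game in which players may stand alone can be transformed, in polynomial time, into a metric traveling salesman game that needs exactly the same subsidy, and whose core and optimal cost shares project onto those of the original game. It follows that testing non-emptiness of the core of a metric traveling salesman game is $\Delta_2^p$-complete. We also show that every non-empty rational polytope is an affine image of the set of optimal cost shares of a metric two-matching game of polynomial size. Finally, we give an explicit assignable form for every valid inequality of the traveling salesman polytope. This implies that a metric traveling salesman game has a non-empty core once a set-up cost, common to all coalitions, makes up half of the total cost. No smaller fraction suffices.

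## 1 Introduction

When several customers are served together, the cost has to be divided among them. A *cost sharing game* $\Gamma$ models this by a set $V$ of $n$ players, a family $\mathcal S$ of permitted non-empty coalitions with $V\in\mathcal S$, and a cost $c(S)$ for each $S\in\mathcal S$. Write $w(S)$ for $\sum_{i\in S}w_i$. The *Optimal Cost Share Problem* (OCSP) is the linear program (LP)

$$\nu(\Gamma)=\max\{w(V):\ w(S)\le c(S),\ S\in\mathcal S\}.\tag{1}$$

Its feasible solutions are the *cost shares*, and $c(V)-\nu(\Gamma)$ is the *subsidy* needed to keep the players together. A cost share is *$\gamma$-budget balanced* if $w(V)\ge\gamma c(V)$. The cost shares with $w(V)=c(V)$ form the *core*.

Caprara and Letchford [5] studied the OCSP for *Integer Minimization* (IM) games, in which $c(S)$ is the value of an arbitrary integer program whose right-hand side depends affinely on $S$. They showed that cost shares come from certain valid inequalities, which they called *assignable*. One of their main examples is the traveling salesman game [16,19].

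There are reasons to expect this game to have much more structure than a general IM game. In the symmetric metric case, its core is non-empty for at most five players [13], and a $2/3$-budget balanced cost share always exists [6]. Symmetric Monge distances also give a non-empty core [15]. See [1] for a recent account. On the negative side, testing non-emptiness of the core is NP-hard [15], even for metrics [4].

Several questions were left open in [5]. Is this test in NP? Is there a combinatorial algorithm for the OCSP in the two-matching and unrooted traveling salesman games, where the ellipsoid method applies? Which further inequalities are assignable, and what budget balance can be guaranteed?

In this paper, we prove the following.

- The metric traveling salesman game is complete for the subadditive IM games in which single players are permitted coalitions. The transformation takes polynomial time and preserves the subsidy. Each original player is represented by a group of cities. Adding up the shares in each group, and subtracting a constant, gives exactly the optimal cost shares of the original game (Theorem 1 and Corollary 1).
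- Testing non-emptiness of the core of a metric traveling salesman game is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ (Theorem 2). So it is not in NP unless NP $=$ coNP.
- The OCSP for metric two-matching games contains the OCSP of every explicitly listed game whose list includes the single players (Theorem 3). A combinatorial algorithm for it would therefore solve general LPs.
- Every valid inequality for the traveling salesman polytope has an explicit assignable form (Theorem 4). If a common set-up cost is a fraction $\theta\le1/2$ of the total cost of a metric traveling salesman game, this yields budget balance $1/2+\sqrt{\theta(1-\theta)}$. The bound is best possible for infinitely many values of $\theta$, starting with $9/10$ at $\theta=1/5$ (Corollary 3).

The closest earlier universality results concern primal polyhedra. Billera and Sarangarajan [2] realized all 0–1 polytopes as faces of asymmetric traveling salesman polytopes. Průša and Werner [17] reduced general LPs to several classical LP relaxations. An embedding of games must also control the coalitions that contain only part of the construction. Greco et al. [10] obtained $\Delta_2^p$-completeness for the core over coalition structures when the characteristic function is an arbitrary polynomial-time function. We credit the sources of individual devices where we use them.

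Section 2 fixes the definitions. The main embedding is built in Sect. 3 and applied to the core in Sect. 4. Section 5 deals with the games without a depot, and Sect. 6 with assignable inequalities. Section 7 lists what remains open.

## 2 Integer minimization games and traveling salesman games

### 2.1 Definitions and basic properties

Let $y(S)$ be the incidence vector of $S$. Following [5], an *IM game* is given by integer data $A,B,d,f$, with

$$c(S)=\min\{fx:\ Ax\ge By(S)+d,\ x\in\mathbb Z_+^m\}.\tag{2}$$

For the games that we embed, we make the following *standing assumption*. The family $\mathcal S$ consists of the non-empty sets for which (2) is feasible, it contains $V$ and all singletons, and (2) is bounded for each of its members. This covers the usual case in which all non-empty coalitions are permitted. It also covers *listed games*, in which the members of $\mathcal S$ (including $V$ and the singletons) and their integer costs are written out. For these, one uses a 0–1 variable for each coalition.

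Let $\hat c(S)$ be the least total cost of a partition of $S$ into members of $\mathcal S$, with $\hat c(\emptyset)=0$. We call the game *subadditive* if $\hat c=c$ on $\mathcal S$. This holds whenever $d\ge0$, since solutions of (2) for disjoint coalitions can then be added. Thus it holds for the covering, facility location and vehicle routing games of [5].

**Observation 1** *Under the standing assumption, if $|c(S)|\le W$ for all $S\in\mathcal S$, then every optimal cost share satisfies $\sum_i|w_i|\le3nW$.*

*Proof* The singletons give $w_i\le W$. The vector with all entries $-W$ is a cost share, so $w(V)\ge-nW$. Now use $\sum_i|w_i|=2\sum_i\max\{w_i,0\}-w(V)$. ∎

### 2.2 The traveling salesman games

In the *traveling salesman game*, the players are cities. There is also a depot $0$, and each pair $a,b$ has a symmetric length $\ell_{ab}$. The cost of a non-empty coalition $S$ is the length of a shortest circuit with vertex set $S\cup\{0\}$. A single city $a$ has cost $2\ell_{0a}$.

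In the *unrooted traveling salesman game*, there is no depot, coalitions have at least three members, and $c(S)$ is the length of a shortest circuit with vertex set $S$. The *two-matching game* is the same, except that $S$ may be covered by several disjoint circuits. In both games, $w$ is a cost share if and only if the total share of the vertices of each circuit is at most its length.

A game is *metric* if its lengths are non-negative and obey the triangle inequality. We will first work with lengths of either sign, and then use the following.

**Observation 2** *Suppose that the integer lengths of a traveling salesman game satisfy*

$$\ell_{ab}\le\ell_{0a}+\ell_{0b}\quad\text{for all cities }a\ne b.\tag{3}$$

*Then there is an integer $N$, polynomially bounded in the number of cities and $\max|\ell_{ab}|$, such that adding $N$ to the depot edges and $2N$ to the other edges gives a metric. This raises $c(S)$ by $2N|S|$ and translates the set of cost shares by $2N$ in each coordinate.*

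*Proof* Put $s_{ab}=\ell_{0a}+\ell_{0b}-\ell_{ab}\ge0$, and choose $N$ with $N+\ell_{0a}>\sum_{b\ne a}s_{ab}/2$ for every city $a$. Take a space with one coordinate for each city and one for each pair of cities, and place the depot at the origin. City $a$ has value $s_{ab}/2$ in coordinate $\{a,b\}$. In its own coordinate, it has the positive value that brings its $L_1$ norm to $N+\ell_{0a}$. Its other coordinates are zero. The $L_1$ distance between $a$ and $b$ is then $2N+\ell_{ab}$, so the new lengths form a metric. The last statement holds because each visited city has degree two. ∎

## 3 Embedding IM games in traveling salesman games

We first express the solutions of (2) as paths in a colored digraph, and then express these paths as circuits through a depot.

### 3.1 Rainbow paths

Consider a digraph in which each node has a color and an integer weight, and some nodes are designated as *start* or *end* nodes. A *rainbow path* is a directed path from a start node to an end node whose nodes have distinct colors. It may consist of one node. We write $\operatorname{col}(P)$ for its set of colors and $\operatorname{wt}(P)$ for its total weight. Treating the colors as players leads to the LP

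$$\max\Big\{\sum_p\omega_p:\ \omega(\operatorname{col}(P))\le\operatorname{wt}(P)\ \text{ for all rainbow paths }P\Big\}.\tag{4}$$

The next proof uses the classical encoding of satisfiability by paths with forbidden pairs [8].

**Lemma 1** *Given an IM game $\Gamma$ satisfying the standing assumption, one can construct in polynomial time a colored digraph, whose colors are the players $V$ and a set $U$ of auxiliary colors, such that:*

1. *each $c(S)$, $S\in\mathcal S$, is the weight of a rainbow path;*
2. *for each $S\subseteq V$, the least total weight of a family of rainbow paths whose color sets partition $S\cup U$ is $\hat c(S)$;*
3. *the optimal solutions of (4) are exactly the optimal cost shares of $\Gamma$, extended by zero on $U$.*

*Proof* A feasible and bounded integer program has an optimal solution whose size is bounded by a fixed polynomial in the size of its constraints [18, Sect. 17.1]. So we may write $x$ in (2) with polynomially many bits without changing any $c(S)$. Build a Boolean circuit that checks $y\ne0$ and $Ax\ge By+d$, and convert it to conjunctive normal form using one extra variable per gate. The objective $fx$ is a weighted sum of the Boolean variables.

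We first build one *block*. It has a stage for each Boolean variable, followed by a stage for each clause. A stage consists of disjoint directed paths, called *branches*. The last node of each branch has an arc to the first node of each branch in the next stage. The start nodes are the first nodes of the branches in the first stage, and the end nodes are the nodes of the last stage.

- A variable has a true branch and a false branch. The first node of the true branch carries the objective coefficient of the variable as its weight. All other nodes of the block have weight zero.
- The first node of the true branch of $y_i$ has color $i$. The first node of every other variable branch has a new color.
- A clause has a one-node branch for each of its literals, with a new color. A second node of that color is appended to the variable branch that makes the literal false.

A path through the block chooses an assignment and one literal per clause. It is rainbow exactly when all chosen literals are true. Hence each rainbow path $P$ through the block has $S=\operatorname{col}(P)\cap V\in\mathcal S$ and $\operatorname{wt}(P)\ge c(S)$. For every $S\in\mathcal S$, some such path attains equality. This gives part 1.

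The digraph consists of $n+1$ copies of the block. The copies share the colors in $V$ and otherwise use disjoint colors, which form $U$. For each color in $U$, we also add an isolated node of that color and of weight zero, which is both a start and an end node.

A partition of $S\cup U$ by rainbow paths induces a partition of $S$ into permitted coalitions, so its weight is at least $\hat c(S)$. Conversely, we can serve the parts of a best partition of $S$ in different blocks, and cover the unused colors of $U$ by isolated nodes. This gives part 2.

Any cost share of $\Gamma$, extended by zero, is feasible for (4). Now let $\omega$ be any feasible solution of (4). The isolated nodes force $\omega\le0$ on $U$. Choose the block whose auxiliary colors have the largest total share, and call this total $-\eta$, where $\eta\ge0$. The paths in this block give $\omega(S)-\eta\le c(S)$ for all $S\in\mathcal S$. Thus $(\omega_i-\eta)_{i\in V}$ is a cost share of $\Gamma$, and

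$$\omega(V)+\omega(U)\le\nu(\Gamma)+n\eta-(n+1)\eta=\nu(\Gamma)-\eta.$$

So (4) has value $\nu(\Gamma)$. If $\omega$ is optimal, then $\eta=0$, and its restriction to $V$ is a cost share. As $\omega\le0$ on $U$, this cost share is optimal and $\omega=0$ on $U$. ∎

### 3.2 Rings

We now replace each color by a ring of cities, in the spirit of Noon and Bean's transformation of the generalized traveling salesman problem [14]. Delete any arc between nodes of the same color, since no rainbow path uses it. Let $W$ be one plus the sum of the absolute node weights, and put $K=3(n+1)W$.

Let $r$ be three times the largest number of nodes of one color. For each color $p$, create a cycle $R_p$ of $r$ cities, called a *ring*. Each node $v$ of color $p$ is represented by two consecutive cities $v^-$ and $v^+$ of $R_p$, called *ports*. The other cities are *spacers*. We place at least one spacer after each pair of ports. Hence two ports are adjacent on a ring only if they belong to the same node.

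Put $h(v^-)=\operatorname{wt}(v)$, and $h(a)=0$ for all other cities. Put $t(a)=(r-1)K+h(a)>0$. The lengths are as follows.

- Each edge of a ring has length $-2K$.
- For each arc $(u,v)$, the edge $u^+v^-$, called a *link*, has length $t(u^+)+t(v^-)$.
- The depot edge $0a$ has length $t(a)$ if $a=v^-$ for a start node $v$, or $a=v^+$ for an end node $v$. Otherwise, it is called *bad* and has length $t(a)+K$.
- Every remaining edge $ab$ has length $\ell_{0a}+\ell_{0b}$.

These lengths satisfy (3). Call a circuit through the depot *elementary* if it uses no edge of the last kind. Any circuit through the depot splits into elementary circuits of the same total length. By (3), circuits on disjoint sets of cities can be merged without increasing the length.

Two facts follow. The cost of a coalition is the least total length of a family of elementary circuits that partitions it. Also, the constraints on a cost share need only be checked on elementary circuits.

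**Lemma 2** *The length of an elementary circuit $C$ can be written as $Kg(C)+h(C)$, where $g(C)$ is a non-negative integer, and $\sum|h(C)|\le2W$ for any family of elementary circuits on disjoint sets of cities. The circuits with $g(C)=0$ correspond to the rainbow paths. The circuit corresponding to $P$ visits exactly the cities in the rings $R_p$ with $p\in\operatorname{col}(P)$, and has length $\operatorname{wt}(P)$.*

*Proof* Delete the depot and the links from $C$. What remains is a collection of segments, each a path in a ring. Charge each term $t(a)$ to the segment containing $a$. A segment with $k$ cities and ends $a,b$ (equal if $k=1$) then contributes

$$t(a)+t(b)-2K(k-1)=2K(r-k)+h(a)+h(b).$$

Each use of a bad edge contributes a further $K$. Let $g(C)$ be the sum of the terms $2(r-k)$ plus the number of uses of bad edges. Let $h(C)$ be the sum of the terms $h(a)+h(b)$. A city is counted at most twice in $h(C)$, which gives the stated bound.

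Suppose that $g(C)=0$. Each segment covers its whole ring, so its ends are adjacent on that ring. No bad edge is used, so its ends are ports. They are therefore $v^-$ and $v^+$ for a single node $v$. Every link joins a plus port to a minus port along an arc. Hence, in one of the two directions around $C$, these nodes form a directed path from a start node to an end node. Its colors are distinct, because each segment uses up its ring.

Conversely, a rainbow path gives such a circuit, by going from $v^-$ to $v^+$ the long way around each ring. Its length is $h(C)=\operatorname{wt}(P)$. ∎

### 3.3 The embedding

Combining the two lemmas gives our main result.

**Theorem 1** *Let $\Gamma$ be an IM game satisfying the standing assumption. In polynomial time, one can construct a metric traveling salesman game $\Gamma'$ with integer lengths, city set $V'$ and cost function $c'$, an integer $\mu$, and a partition of $V'$ into a set $R_0$ and sets $R_i$, $i\in V$, such that:*

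1. *for every $S\subseteq V$, the coalition $T=R_0\cup\bigcup_{i\in S}R_i$ has cost $c'(T)=\hat c(S)+\mu|T|$;*
2. *$\nu(\Gamma')=\nu(\Gamma)+\mu|V'|$;*
3. *the map $\pi$ given by $\pi(w')_i=w'(R_i)-\mu|R_i|$ sends the set of optimal cost shares of $\Gamma'$ onto that of $\Gamma$.*

*If the variables in (2) are explicitly restricted to be 0–1, the lengths are bounded by a polynomial in the size of $\Gamma$ and $\max_j|f_j|$.*

*Proof* Let $R_0$ be the union of the rings of the colors in $U$. By Observation 2, it suffices to prove parts 1–3 with $\mu=0$ for the lengths of Sect. 3.2.

Consider partitions of $T$ by elementary circuits. By Lemmas 1 and 2, the shortest one in which all circuits have $g=0$ has length $\hat c(S)$. This is at most $W$, since the corresponding paths are node-disjoint. Any other partition has length at least $K-2W>W$. This proves part 1.

Let $w'$ be a cost share of $\Gamma'$. By Lemma 2, the vector $\omega_p=w'(R_p)$ is feasible for (4), and it has the same value as $w'$. Hence $\nu(\Gamma')\le\nu(\Gamma)$.

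Conversely, let $w$ be an optimal cost share of $\Gamma$. Give each city of $R_i$ the share $w_i/r$, and each city of $R_0$ the share zero. The constraints of the circuits with $g=0$ hold by Lemmas 1 and 2. Any other elementary circuit has length at least $K-2W\ge3nW$. Part 1 of Lemma 1 gives $|c(S)|\le W$, so by Observation 1 the total share of such a circuit is at most $3nW$. We have therefore obtained a cost share of value $\nu(\Gamma)$ that $\pi$ sends to $w$. This proves part 2, and shows that every optimal cost share of $\Gamma$ is attained.

Finally, if $w'$ is optimal for $\Gamma'$, then its vector $\omega$ is optimal for (4). So $\pi(w')$ is optimal for $\Gamma$, by part 3 of Lemma 1.

In the 0–1 case, one bit per variable suffices, so $W\le1+(n+1)\sum_j|f_j|$. The bound on the lengths follows. ∎

Taking $S=V$ gives:

**Corollary 1** *If in addition $\Gamma$ is subadditive, then $\Gamma$ and $\Gamma'$ need the same subsidy, and $\pi$ sends the core of $\Gamma'$ onto the core of $\Gamma$.*

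The term $\mu|V'|$ means that the budget balance ratio is not preserved. It could not be, in view of the bound $2/3$ for metric games.

## 4 Application to testing non-emptiness of the core

Recall that $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many calls to an NP oracle. We use two known results. Deciding whether a formula has a lexicographically largest satisfying assignment ending in 1 is $\Delta_2^p$-complete [12]. Deciding whether the clique number of a graph is odd is $\Theta_2^p$-complete [20,21].

**Theorem 2** *Testing whether a metric traveling salesman game with integer lengths has a non-empty core is $\Delta_2^p$-complete. If the lengths are written in unary, it is $\Theta_2^p$-complete.*

*Proof* Compute $c(V)$ by binary search with an NP oracle. This takes logarithmically many calls in the unary case. The core is empty if and only if the dual of (1) has a solution of value less than $c(V)$. A basic solution has at most $n$ positive entries, each of polynomial size, and we can guess it together with a circuit for each coalition used. So one more oracle call settles the question.

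For hardness, let a Boolean circuit compute a non-negative integer $\varphi(\xi)$, and put $M=\max_\xi\varphi(\xi)$. Both problems recalled above ask for the parity of such an $M$. In the first, $\varphi(\xi)$ is the number with binary digits $\xi$ if $\xi$ satisfies the formula, and zero otherwise. In the second, $\varphi(\xi)$ is the size of the vertex set $\xi$ if it is a clique, and zero otherwise.

Define a three-player game by

$$c(S)=\begin{cases}2,&|S|=1,\\-2M,&|S|=2,\\-6\lfloor M/2\rfloor,&|S|=3.\end{cases}$$

Here $c(S)=\min_\xi\psi(S,\xi)$, where $\psi$ is obtained by replacing $M$ with $\varphi(\xi)$. A Boolean circuit of polynomial size computes the binary digits of $2-\psi\ge0$ from $y(S)$ and $\xi$. Writing its gates as linear inequalities in 0–1 variables, and fixing one further variable to 1 for the constant term, gives a formulation (2). In the clique case, only logarithmically many output digits are needed, so the objective coefficients are polynomially bounded.

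The game is subadditive, since $-2M\le4$ and $-6\lfloor M/2\rfloor\le2-2M$. Adding the three constraints for pairs gives $w(V)\le-3M$, and the cost share $(-M,-M,-M)$ attains this value. The core is thus non-empty exactly when $M$ is even. Apply Corollary 1, with the last statement of Theorem 1 in the unary case. Both classes are closed under complement, so hardness follows. ∎

In particular, unless NP $=$ coNP, neither emptiness nor non-emptiness of the core has short, efficiently checkable certificates. The hardness carries over to the metric vehicle routing game, which coincides with the metric traveling salesman game when one vehicle can carry the total demand.

## 5 The unrooted traveling salesman and two-matching games

Without a depot, the OCSP can be solved in polynomial time [5,7], so a polynomial-time embedding of all IM games is impossible unless P $=$ NP. We show that all listed games can still be embedded. The rings of Sect. 3 are of no use here, because a ring would be a coalition with its own cheap circuit.

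### 5.1 Regulators

Consider a graph in which the edges of some matching are *marked*. A circuit or path is *proper* if it contains the marked edge, when there is one, at each vertex that it visits. If the graph has two dangling edges, a *traversal* is a path entering by one and leaving by the other.

**Lemma 3** *Let $\tau\in(0,1]$ be a multiple of $2^{-k}$. There is a graph $H_\tau$, called a regulator, with at most $6k+1$ vertices, a marked matching and two unmarked dangling edges, such that:*

1. *some non-negative weighting of its proper circuits and proper traversals covers each vertex exactly once, and gives the traversals total weight $\tau$;*
2. *some vector $\sigma$ on its vertices, with entries in $[-1,1]$, sums to 0 on each proper circuit and to 1 on each proper traversal.*

*In particular, the entries of $\sigma$ sum to $\tau$.*

*Proof* We use induction on $k$. For $\tau=1$, take a single vertex with $\sigma=1$. Otherwise, put $\rho=2\min\{\tau,1-\tau\}$, a multiple of $2^{-(k-1)}$ in $(0,1]$.

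Take triangles $a_1a_2a_3$ and $b_1b_2b_3$, and add marked edges $a_2b_2$ and $a_3b_3$. Attach the dangling edges of $H_\rho$ to $a_1$ and $b_1$. Neither triangle is proper, so a proper circuit not contained in $H_\rho$ uses exactly two of the three connections between the triangles. It is therefore of one of two kinds:

- the path $a_1a_jb_jb_1$, for $j=2$ or $3$, closed by a proper traversal of $H_\rho$;
- a circuit through $a_2b_2$ and $a_3b_3$, which joins $a_2$ to $a_3$ directly or via $a_1$, and joins $b_2$ to $b_3$ directly or via $b_1$.

Keep the weights of the circuits inside $H_\rho$, and split the weight of each traversal equally between $j=2$ and $j=3$. Give weight $\rho/2$ to $a_2a_3b_3b_2$, and weight $1-\rho$ to $a_2a_1a_3b_3b_1b_2$. Each vertex is now covered once. The edge $a_2a_3$ carries weight $\rho/2$, and the edge $a_1a_2$ carries weight $1-\rho/2$.

Set $\sigma=0$ on $b_1,b_2,b_3$.

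- If $\tau\le1/2$, let $e=a_2a_3$. Give $a_1,a_2,a_3$ the values $-1,\frac12,\frac12$, and multiply the vector of $H_\rho$ by $\frac12$.
- If $\tau>1/2$, let $e=a_1a_2$. Give $a_1,a_2,a_3$ the values $1,\frac12,-\frac12$, and multiply the vector of $H_\rho$ by $-\frac12$.

In either case, $e$ carries weight $\tau$. The list above shows that $\sigma$ sums to 1 on the proper circuits through $e$, and to 0 on the others. Cutting $e$ into two dangling edges gives $H_\tau$. The last statement follows by summing $\sigma$ over the weighted cover in part 1. ∎

### 5.2 The embedding

A marked edge can be crossed in two directions. With a regulator attached, it fixes the sum of two flows. This gives a form of the coupled flows that Itai [11] used to express LPs.

**Theorem 3** *Let $\Gamma$ be a listed game with coalitions $S_1,\dots,S_m$, including all singletons, and put $L=\sum_j|S_j|$. In polynomial time, one can construct a metric two-matching game with $O(L\log(2L))$ players, and an affine map sending its set of optimal cost shares onto that of $\Gamma$. The same holds for the unrooted traveling salesman game.*

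*Proof* Number the players $1,\dots,n$, and let $m_i$ be the number of listed coalitions containing $i$. Let $\delta=2^{-k}$, where $k$ is least with $2^k>2L$.

*The graph.* A *gate of quota $q$* consists of a marked edge $uv$ and a regulator $H_{1-q}$ whose dangling edges are attached to $u$ and $v$. Take a gate $G_{ij}$ of quota $2\delta$ whenever $i\in S_j$, and a gate $G_i$ of quota $(2m_i-1)\delta$ for each player $i$. Add a triangle on new vertices $s,t,o$, and the edges of the following paths from $s$ to $t$.

- The path $P_j$ crosses the gates $G_{ij}$, $i\in S_j$, in increasing order of $i$, each along its marked edge from $u$ to $v$.
- The path $Q_{ij}$, for $i\in S_j$, crosses $G_{ij}$ from $v$ to $u$, and then $G_i$ from $u$ to $v$.

Call the vertex set $V'$. It has the required size. Assign level $0$ to $s$, level $i$ to the vertices of $G_{ij}$, level $n+1$ to those of $G_i$, and level $n+2$ to $t$.

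*The lengths.* Put $g_1(e)=-2$ if $e$ is marked. Otherwise, let $g_1(e)$ be the number of ends of $e$ that lie on a marked edge. The sum of $g_1$ over a circuit is twice the number of its vertices whose marked edge it omits. So this sum is non-negative, and it vanishes exactly on the proper circuits.

Put $g_2(os)=0$ and $g_2(ot)=-(n+2)$. For any other edge, let $g_2$ be the absolute difference between the levels of its ends. The sum of $g_2$ over a circuit is also non-negative. It vanishes exactly when the circuit stays within one level, or consists of the path $t,o,s$ and a path from $s$ to $t$ with non-decreasing levels.

Let $g=g_1+g_2$ on the edges of the graph. Give each non-edge the $g$-value $1+\sum_e|g(e)|$, the sum being over the edges of the graph. Every circuit in the complete graph now has a non-negative integer $g$-value. Call it *regular* if this value is zero.

Gates on the same level are not adjacent. So a regular circuit avoiding $o$ is either a proper circuit of a regulator, or a proper traversal closed by the edge $uv$ of its gate. A regular circuit through $o$ enters each gate on its way from a lower level and must then use $uv$. It cannot continue into the regulator, whose only other exit has already been visited. It therefore leaves for a higher level. Hence the regular circuits through $o$ are exactly the triangle $s,t,o$ and the paths $P_j$ and $Q_{ij}$, each closed through $o$.

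Put $W=1+\sum_j|c(S_j)|$ and $K=(3n|V'|+1)W$. Give each edge $e$ the length $Kg(e)$, and add $c(S_j)$ to the first edge of $P_j$. The circuit of $P_j$ has length $c(S_j)$, and the other regular circuits have length zero. Every non-regular circuit has length at least $K-W=3nW|V'|$.

*An upper bound.* Let $z$ be an optimal dual solution of (1) for $\Gamma$. Thus $z\ge0$ and $\sum_{j:\,i\in S_j}z_j=1$ for all $i$. Give weight $\delta z_j$ to the circuit of $P_j$, and weight $\delta(2-z_j)>0$ to that of $Q_{ij}$. These weights sum to at most $2L\delta<1$. Give the positive remainder to the triangle.

The weight crossing each gate now equals its quota. Adding the weights from Lemma 3, with each traversal closed by $uv$, covers every vertex of $V'$ exactly once. This cover has length $\delta\nu(\Gamma)$, so no cost share has a larger value.

*From $\Gamma$ to the new game.* Let $w$ be an optimal cost share of $\Gamma$. Give $G_{ij}$ the price $w_i$, and $G_i$ the price $-w_i$. In a gate of price $p$, give share $p$ to $u$, zero to $v$, and $-p\sigma$ to the regulator. Give zero to $s,t,o$.

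The circuit of $P_j$ has total share $w(S_j)\le c(S_j)$. Every other regular circuit has total share zero. By Observation 1, no vertex has share above $3nW$, so the constraints of the non-regular circuits hold too. A gate of price $p$ and quota $q$ has total share $p-p(1-q)=pq$. The value of this cost share is therefore

$$\sum_i\big(2m_i\delta-(2m_i-1)\delta\big)w_i=\delta\nu(\Gamma).$$

So both the cost share and the cover above are optimal.

*From the new game to $\Gamma$.* Let $w'$ be any optimal cost share. Define the price of a gate to be $w'_u+w'_v$, and let $w_i$ be minus the price of $G_i$. This linear map recovers $w$ from the cost share just constructed.

By complementary slackness, the triangle and the circuits of all the $Q_{ij}$ are tight. Hence $w'(\{s,t,o\})=0$, and each $G_{ij}$ has price $w_i$. The circuit of $P_j$ then gives $w(S_j)\le c(S_j)$, with equality if $z_j>0$. Thus $w$ is a cost share of $\Gamma$, of value $\sum_jz_jw(S_j)=\nu(\Gamma)$.

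Finally, add to every length a constant larger than three times the largest absolute length. This gives a metric, and translates all cost shares by that constant. ∎

Fractional set packing is the dual of the OCSP for a listed game: list the sets with their negated profits, and list $V$ and the singletons with cost zero. (When a coalition is listed twice, keep the smaller cost.) General linear programming reduces to fractional set packing in nearly linear time [17]. So the combinatorial algorithm asked for in [5] would also be an algorithm for general LPs.

The standard encoding of arithmetic by equations, as in [17], gives a polyhedral version.

**Corollary 2** *Every non-empty rational polytope is an affine image of the core of a metric traveling salesman game, and of the set of optimal cost shares of a metric two-matching game. Both games can be built in polynomial time from an inequality description of the polytope.*

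*Proof* Scale the description to have integer data. Equations of the forms $u+u'=0$ and $u+u'+u''=0$ introduce new variables that negate, copy and add existing ones. By repeated doubling, polynomially many of them suffice to represent each left-hand side by a single variable. We obtain an affinely equivalent polytope described by equations $u(T)=0$ and upper bounds on single variables.

Take a player for each variable, and one extra player whose share is intended to be minus the sum of the others. List $V$ with cost zero. For each equation, list $T$ and $V\setminus T$ with cost zero. List each upper bound as the cost of a singleton. Give the remaining singletons costs large enough to be redundant on the polytope; numbers of polynomial size suffice.

The cost shares of value zero correspond exactly to the points of the polytope. So they are the optimal cost shares, and $\hat c(V)=\nu(\Gamma)=0$. Now apply Theorems 1 and 3. ∎

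## 6 Assignable inequalities and set-up costs

We return to the game with a depot. The games of Theorem 1 have the depot close to the cities, compared with the length of a tour. We now show that this is necessary for the core to be empty.

An inequality $\alpha x\ge\beta$, valid for the Hamiltonian circuits on $V\cup\{0\}$, is *assignable* [5] if there is a vector $w$ with $w(V)=\beta$ such that $\alpha x\ge w(S)$ for the incidence vector $x$ of every circuit on $S\cup\{0\}$. In [5], clique tree inequalities are made assignable by adding a multiple of $x(\delta(0))\ge2$, where $x(\delta(0))$ is the degree of the depot. The familiar tree-doubling argument gives an explicit multiplier for every valid inequality. We may assume that $\alpha$ is metric, after adding a multiple of the equation $\sum_ex_e=n+1$.

**Theorem 4** *Let $\alpha x\ge\beta$ be valid for the Hamiltonian circuits, with $\alpha$ metric, and let $T$ be a spanning tree on $V\cup\{0\}$. Then*

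$$\alpha x+\big(\alpha(T)-\beta/2\big)\,x(\delta(0))\ \ge\ 2\alpha(T)\tag{5}$$

*is assignable. One can take $w=2b$, where $b_i$ is the coefficient in $\alpha$ of the first edge on the path in $T$ from $i$ to the depot.*

*Proof* Take a circuit on $S\cup\{0\}$ with incidence vector $x$. For each $i\in V\setminus S$, add two copies of the edge defining $b_i$. The resulting multigraph is connected, spanning and Eulerian, so it can be shortcut to a Hamiltonian circuit. Hence $\alpha x+2b(V\setminus S)\ge\beta$. As $b(V)=\alpha(T)$ and $x(\delta(0))=2$, the left-hand side of (5) is at least $2b(S)$. ∎

For example, take a comb with $s$ teeth that cover its handle and avoid the depot. Then $\beta=3s+1$, and there is a tree with $\alpha(T)=2s$. In this case, (5) is the weakened comb inequality of [5].

Now suppose that every coalition also pays a set-up cost $F\ge0$. This is the same as adding $F/2$ to the length of each depot edge.

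**Corollary 3** *Let $c$ be the cost function of a metric traveling salesman game with $c(V)>0$. Consider the game with costs $c(S)+F$, and put $\theta=F/(c(V)+F)$.*

1. *If $\theta\ge1/2$, the core is non-empty. For every $\theta<1/2$, it can be empty.*
2. *If $\theta\le1/2$, there is a $\big(1/2+\sqrt{\theta(1-\theta)}\big)$-budget balanced cost share. This is best possible when $\theta=(k-1)^2/(2k^2+2)$ for an odd integer $k\ge3$.*

*Proof* Apply Theorem 4 to $\ell x\ge c(V)$, with a minimum spanning tree $T$. Put $u=2\ell(T)-c(V)$, so that $0\le u\le c(V)$. For all $S$, we obtain

$$2b(S)\le c(S)+u.\tag{6}$$

If $F\ge u$, the shares $2b_i+(F-u)/n$ lie in the core. This covers the case $\theta\ge1/2$.

Suppose that $F<u$. The vector $b$ is Bird's allocation, and $b(S)$ is at most the length of a minimum spanning tree on $S\cup\{0\}$ [3,9]. So $b(S)\le c(S)$. Combining this inequality and (6), with weights $1-F/u$ and $F/u$, shows that $(1+F/u)b$ is a cost share. Its value is

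$$\frac12\Big(c(V)+F+u+\frac{c(V)F}{u}\Big)\ \ge\ \frac{c(V)+F}{2}+\sqrt{c(V)F}.$$

Dividing by $c(V)+F$ gives the bound in part 2.

For sharpness, we use the usual parallel-path instances. Let $k\ge3$ be odd. Join the depot to a vertex $t$ by $k$ internally disjoint paths of length 1, each with $q\ge2$ equal edges. All vertices except the depot are players, and lengths are shortest-path distances.

In a closed walk through all vertices, the edges of one path are used with the same parity. Since $k$ is odd, this parity is even on at least one path. Such a path misses at most one edge, so it contributes at least $2-2/q$. Every path contributes at least 1. It follows that $c(V)=k+1-2/q$, this value being attainable.

Let $S_j$ consist of the players not in the interior of path $j$, and also remove $t$ from $S_1$. Then $c(S_j)\le k-1$, and each player lies in exactly $k-1$ of these coalitions. Hence every cost share of the game with set-up cost has value at most

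$$k+\frac{kF}{k-1}.\tag{7}$$

The core is therefore empty when $F<(k-1)(1-2/q)$. For any fixed $\theta<1/2$, this holds once $k$ and $q$ are large.

Finally, take $F=c(V)(k-1)^2/(k+1)^2$, which gives the value of $\theta$ in part 2. As $q\to\infty$, the ratio of (7) to $c(V)+F$ tends to $k^2/(k^2+1)$. This equals $1/2+\sqrt{\theta(1-\theta)}$. ∎

## 7 Conclusions

For exact cost sharing, the metric traveling salesman game is as general as the subadditive IM games in which players may stand alone. The two-matching game plays the same role for the optimal cost shares of listed games. These embeddings determine the complexity of testing non-emptiness of the core in the first game, and show that the OCSP in the second is as hard as linear programming.

Several questions remain. Our embeddings do not preserve ratios, and we have not determined the worst-case budget balance of the metric traveling salesman game without a set-up cost, or that of the vehicle routing game. The metrics in Theorem 1 are $L_1$ metrics of unbounded dimension, and we do not know whether Theorem 2 has an analogue in the plane. It would also be interesting to know whether the bound in Corollary 3 is sharp for all $\theta$ between $1/5$ and $1/2$.
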